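# A short proof of R-linear convergence for nonmonotone line search methods with variable sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone line search method with variable sample size of Krejić and Krklec Jerinkić is considered. Its iterates are known to converge R-linearly if the sample functions are strongly convex with locally Lipschitz gradients, the directions are gradient related, the relaxation terms vanish R-linearly and the estimated sampling error stays away from zero. The reference value may be a maximum of recent function values, or an average whose memory parameter stays away from one. We give a short, self-contained proof of this theorem. The decrease required by the line search is compared with the optimality gap at the new iterate, which yields one contraction valid at all late iterations. A single induction then covers both reference values, and no preliminary global convergence theorem is needed.

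**Key words:** nonmonotone line search, variable sample size, R-linear convergence

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}\hat f_{N_{max}}(x),\qquad \hat f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi_i), \tag{1}$$

which arises when an expectation $E[F(x,\xi)]$ is replaced by an average over a large fixed sample. To save function evaluations, iteration $k$ may use only the first $N_k$ sample points. Rules that let $N_k$ move in both directions were developed in [1] for trust regions and in [10] for monotone line search. Krejić and Krklec Jerinkić [11] combined such a rule with the maximum reference value of [7], the averaged reference value of [15] and the summable relaxation terms $\varepsilon_k$ of [12]. Their analysis culminates in the R-linear convergence theorem [11, Theorem 4.3], which is the subject of this paper.

For a fixed strongly convex function and $\varepsilon_k=0$, R-linear convergence is due to Dai [3] for the maximum and to Zhang and Hager [15] for the average. The proof in [11] extends their approach. For each reference value it shows that the full sample is reached, establishes global convergence, and then sorts the iterations into two classes by the size of the gradient. It also tracks maximizing indices in blocks of iterations and needs a convolution lemma for $\varepsilon_k$.

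Later work treats related settings. The short proof in [2] uses the same convolution lemma and concerns a reference value without memory. The stochastic rates in [6] assume interpolation and restrict the line search parameters. The Kurdyka–Łojasiewicz analyses in [9] and [13] allow far more general, but fixed, objective functions, and they rely on index partitions or block estimates.

Our proof rests on one inequality. Let $e_k$ and $R_k$ be the amounts by which the current function value and the reference value exceed the minimum. Under the assumptions of the theorem, once the sample size has settled, the required decrease is at least $c\,e_{k+1}$ for some $c>0$. The line search condition itself then gives

$$(1+c)\,e_{k+1}\le R_k+\varepsilon_k. \tag{2}$$

The rate follows from (2) by induction, and the rate in turn forces the sample size to be maximal. The two classes of iterations, the blocks, the convolution lemma and both global convergence theorems are no longer needed.

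The ingredients have earlier sources. The argument that excludes an oscillating sample size follows [10], and the step size and gradient estimates are the usual ones, as in [11, 15]. Bounding the new gap by the decrease term is the idea of the cost-to-go estimate of Luo and Tseng [14] for monotone methods. A contraction of the form (2), without $\varepsilon_k$, is used for a proximal method in [8]. The final induction is of the kind used for delayed iterations, see [5]. None of these results is assumed below.

The method is described in Section 2. Sections 3 and 4 contain the complete proof of the main theorem. Section 5 is an optional complement on the stationarity result [11, Theorem 3.2].

## 2 The algorithms

Given a direction $p_k$, a step size $\alpha$ is acceptable if

$$\hat f_{N_k}(x_k+\alpha p_k)\le \tilde C_k+\varepsilon_k-\eta\, dm_k(\alpha), \tag{3}$$

where $\varepsilon_k>0$, $\sum_k\varepsilon_k<\infty$ and $dm_k(\alpha)\ge0$. In the main theorem the directions are descent directions and

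$$dm_k(\alpha)=-\alpha\, p_k^T\nabla\hat f_{N_k}(x_k),\qquad \eta\in(0,1). \tag{4}$$

The reference value is either

$$\tilde C_k=\max\{\hat f_{N_j}(x_j):\ \max\{0,k-M+1\}\le j\le k\} \tag{5}$$

for a fixed integer $M\ge1$, or

$$\tilde C_k=\max\{C_k,\hat f_{N_k}(x_k)\},\qquad C_{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)C_k+\frac{\hat f_{N_{k+1}}(x_{k+1})}{Q_{k+1}}. \tag{6}$$

Here $C_0=\hat f_{N_0}(x_0)$, $Q_0=1$ and $Q_{k+1}=\tilde\eta_kQ_k+1$ with $0\le\tilde\eta_k\le\eta_{max}\le1$. By induction,

$$1-\eta_{max}\le 1/Q_k\le1. \tag{7}$$

Both rules give $\tilde C_k\ge\hat f_{N_k}(x_k)$. Since $\varepsilon_k>0$, continuity shows that all sufficiently small steps are acceptable.

The sample size is chosen by comparing $dm_k:=dm_k(\alpha_k)$, where $\alpha_k$ is the accepted step, with the estimated sampling error

$$\varepsilon_\delta^N(x)=\alpha_\delta\,\hat\sigma_N(x)/\sqrt N.$$

Here $\hat\sigma_N(x)$ is the sample standard deviation and $\alpha_\delta$ is a fixed normal quantile. The next algorithm collects the updating rules of [11], with parameters $\nu_1\in(0,1)$ and $d\in(0,1]$.

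**ALGORITHM 1.**

**S1** (Candidate.) If $dm_k<\nu_1d\,\varepsilon_\delta^{N_k}(x_k)$, put $N_k^+=N_{max}$. Otherwise move $N$ from $N_k$ in unit steps within $[N_k^{min},N_{max}]$, either downwards while $dm_k>d\,\varepsilon_\delta^N(x_k)$ or upwards while $dm_k<d\,\varepsilon_\delta^N(x_k)$, and call the result $N_k^+$.

**S2** (Safeguard.) Put $N_{k+1}=N_k^+$, except that $N_{k+1}=N_k$ if $N_k^+<N_k$ and

$$\left|\frac{\hat f_{N_k^+}(x_k)-\hat f_{N_k^+}(x_{k+1})}{\hat f_{N_k}(x_k)-\hat f_{N_k}(x_{k+1})}-1\right|\ge\frac{N_k-N_k^+}{N_k}.$$

**S3** (Lower bound.) If $N_{k+1}>N_k$ and the size $N_{k+1}$ has occurred before, let $h(k)$ be the first iteration of its most recent earlier run. If in addition

$$\frac{\hat f_{N_{k+1}}(x_{h(k)})-\hat f_{N_{k+1}}(x_{k+1})}{k+1-h(k)}<\frac{N_{k+1}}{N_{max}}\,\varepsilon_\delta^{N_{k+1}}(x_{k+1}), \tag{8}$$

put $N_{k+1}^{min}=N_{k+1}$. In all other cases put $N_{k+1}^{min}=N_k^{min}$.

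The complete method, Algorithm 3 of [11], is as follows.

**ALGORITHM 2.**

**S0** Choose $x_0$, $\beta\in(0,1)$ and $N_0=N_0^{min}\le N_{max}$. Repeat S1–S3 for $k=0,1,\dots$

**S1** Choose $p_k$ and let $\alpha_k$ be the first of $1,\beta,\beta^2,\dots$ that satisfies (3).

**S2** Put $x_{k+1}=x_k+\alpha_kp_k$.

**S3** Obtain $N_{k+1}$ and $N_{k+1}^{min}$ from Algorithm 1, and $\tilde C_{k+1}$ from (5) or (6).

By construction, $N_k^{min}$ is nondecreasing and $N_k^{min}\le N_k\le N_{max}$.

## 3 General search direction

The facts in this section hold for arbitrary directions and any $dm_k\ge0$. They require two assumptions.

**A 1.** *Each $\hat f_N$, $N\le N_{max}$, is continuously differentiable and bounded from below.*

**A 2.** *For some $\kappa>0$ we have $\varepsilon_\delta^{N_k}(x_k)\ge\kappa$ for all large $k$.*

**Lemma 3.1.** *Under A1 and A2 there is an $N$ such that $N_k=N$ for all large $k$. If moreover $\liminf_k dm_k=0$, then $N=N_{max}$.*

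**Proof.** Let $N=\limsup_kN_k$. Then $N_k\le N$ for large $k$, with equality infinitely often. Suppose that also $N_k<N$ infinitely often. Then the lower bound is never raised to $N$, and runs of the size $N$ start at infinitely many iterations $t_1<t_2<\cdots$.

For large $i$ and $k=t_{i+1}-1$ we have $N_k<N_{k+1}=N$ and $h(k)=t_i$. Since the lower bound is not raised, (8) fails, and A2 gives

$$\hat f_N(x_{t_i})-\hat f_N(x_{t_{i+1}})\ge\kappa N/N_{max}.$$

Thus $\hat f_N(x_{t_i})\to-\infty$, contrary to A1. This proves the first claim.

If $\liminf_kdm_k=0$, then $dm_k<\nu_1d\kappa\le\nu_1d\,\varepsilon_\delta^{N_k}(x_k)$ for infinitely many $k$. For each of them Algorithm 1 returns $N_{k+1}=N_{max}$, so $N=N_{max}$. ■

From now on we write $\varphi=\hat f_N$ for this final size $N$, and we fix $q\ge M$ such that $N_k=N$ for $k\ge q-M$. For $k\ge q$, either rule together with (3) gives

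$$\tilde C_{k+1}\le\max\{\tilde C_k,\varphi(x_{k+1})\}\le\tilde C_k+\varepsilon_k.$$

Consequently

$$\varphi(x_k)\le\tilde C_k\le\tilde C_q+\sum_j\varepsilon_j<\infty,\qquad k\ge q. \tag{9}$$

## 4 Descent search direction

We now use the decrease measure (4) and three further assumptions.

**A 3.** *Each $\hat f_N$, $N\le N_{max}$, is strongly convex, and its gradient is Lipschitz continuous on bounded sets.*

**A 4.** *For some $c_1,c_2>0$ and all large $k$,*

$$p_k^T\nabla\hat f_{N_k}(x_k)\le-c_1\|\nabla\hat f_{N_k}(x_k)\|^2,\qquad\|p_k\|\le c_2\|\nabla\hat f_{N_k}(x_k)\|.$$

**A 5.** *For some $B>0$ and $\rho\in(0,1)$ we have $\varepsilon_k\le B\rho^k$ for all $k$.*

The hypotheses of [11, Theorem 4.3] imply A1–A5. Indeed, A2, A4 and A5 are among them, while the properties in A1 and A3 are assumed there for every $F(\cdot,\xi)$ and pass to finite averages.

Increase $q$ so that A4 holds for $k\ge q$. Let $x^*$ be the minimizer of $\varphi$ and put

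$$g_k=\nabla\varphi(x_k),\qquad e_k=\varphi(x_k)-\varphi(x^*),\qquad R_k=\tilde C_k-\varphi(x^*).$$

For $k\ge q$ we have $0\le e_k\le R_k$, and (3) reads

$$e_{k+1}+\eta\,dm_k\le R_k+\varepsilon_k. \tag{10}$$

Strong convexity means that $\varphi(y)\ge\varphi(x)+\nabla\varphi(x)^T(y-x)+\frac1{2\gamma}\|y-x\|^2$ for some $\gamma>0$ and all $x,y$. Taking $x=x^*$ gives the first inequality below. Taking $x=x_k$ and minimizing both sides over $y$ gives the second:

$$\frac1{2\gamma}\|x_k-x^*\|^2\le e_k\le\frac\gamma2\|g_k\|^2. \tag{11}$$

**Lemma 4.1.** *Under A1–A4, with the decrease measure (4), there is a $\theta\in(0,1)$ such that*

$$e_{k+1}\le\theta\,(R_k+\varepsilon_k),\qquad k\ge q. \tag{12}$$

**Proof.** The iterates are bounded by (9) and (11). Hence so are the $g_k$ and, by A4, the $p_k$. Let $L>0$ be a Lipschitz constant of $\nabla\varphi$ on a ball containing all $x_k$ and $x_k+p_k$, and put

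$$\bar\alpha=\min\Big\{1,\frac{2(1-\eta)c_1}{Lc_2^2}\Big\}.$$

For $k\ge q$ and $0<\alpha\le\bar\alpha$, A4 gives $\frac L2\alpha^2\|p_k\|^2\le(1-\eta)\,dm_k(\alpha)$. Therefore

$$\varphi(x_k+\alpha p_k)\le\varphi(x_k)-dm_k(\alpha)+\tfrac L2\alpha^2\|p_k\|^2\le\varphi(x_k)-\eta\,dm_k(\alpha).$$

Every such $\alpha$ is thus acceptable, so $\alpha_k\ge\beta\bar\alpha$. Also $\|g_{k+1}\|\le\|g_k\|+L\|p_k\|\le(1+Lc_2)\|g_k\|$. By A4 and (11),

$$dm_k\ge\beta\bar\alpha c_1\|g_k\|^2,\qquad e_{k+1}\le\frac\gamma2(1+Lc_2)^2\|g_k\|^2.$$

Hence

$$\eta\,dm_k\ge c\,e_{k+1},\qquad c=\frac{2\eta\beta\bar\alpha c_1}{\gamma(1+Lc_2)^2}.$$

Substitution in (10) gives (12) with $\theta=1/(1+c)$. ■

**Theorem 4.1.** *Let A1–A5 hold. Let Algorithm 2 use the decrease measure (4) and either the rule (5), or the rule (6) with $\eta_{max}<1$. Then $N_k=N_{max}$ for all large $k$, and $\{x_k\}$ converges R-linearly to the unique minimizer of $\hat f_{N_{max}}$.*

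**Proof.** For each rule we choose numbers $u_k\ge e_k$, an integer $m\ge1$ and $\tau\in(0,1)$ such that

$$R_k=\max_{0\le i<m}u_{k-i},\qquad u_{k+1}\le\tau(R_k+\varepsilon_k),\qquad k\ge q. \tag{13}$$

For (5), take $u_k=e_k$, $m=M$ and $\tau=\theta$, and apply (12). For (6), take $u_k=R_k$, $m=1$ and $\tau=1-(1-\theta)(1-\eta_{max})\in[\theta,1)$. Then $R_{k+1}$ is the larger of $e_{k+1}$, which is bounded by (12), and

$$C_{k+1}-\varphi(x^*)\le\Big(1-\frac1{Q_{k+1}}\Big)R_k+\frac{\theta(R_k+\varepsilon_k)}{Q_{k+1}}\le\tau(R_k+\varepsilon_k),$$

where we used (12) and (7). So (13) holds for both rules.

Fix $\lambda\in[\rho,1)$ with $\lambda^m>\tau$. Choose $A$ so large that $\tau(A+B)\le\lambda^mA$ and $u_j\le A\lambda^j$ for $q-m<j\le q$. If $u_j\le A\lambda^j$ for $q-m<j\le k$, where $k\ge q$, then (13) and A5 give

$$u_{k+1}\le\tau\big(A\lambda^{k+1-m}+B\lambda^k\big)\le\tau(A+B)\lambda^{k+1-m}\le A\lambda^{k+1}.$$

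By induction and (11),

$$\|x_k-x^*\|^2\le2\gamma u_k\le2\gamma A\lambda^k,\qquad k\ge q.$$

Finally, $R_k\to0$ by (13), and so $dm_k\to0$ by (10). Lemma 3.1 yields $N=N_{max}$, which identifies $x^*$ as the minimizer of $\hat f_{N_{max}}$. ■

The proof also gives the explicit estimate

$$\limsup_{k\to\infty}\|x_k-x^*\|^{2/k}\le\max\{\rho,\tau^{1/m}\}.$$

Boundedness of the directions, which is a hypothesis in [11], was obtained along the way.

## 5 Stationarity without convexity

The principal result of [11] for directions that need not be descent directions, Theorem 3.2 there, also follows quickly from Section 3. The argument is that of [4] and [11], except that a comparison of upper limits replaces the block construction for the rule (5). The decrease measure is now $dm_k(\alpha)=\alpha^2\beta_k$ with $\beta_k>0$, and $\eta\in(0,1]$.

**A 6.** *The sequences $\{x_k\}$, $\{p_k\}$ and $\{\beta_k\}$ are bounded, and $\limsup_kp_k^T\nabla\hat f_{N_{max}}(x_k)\le0$. Along any subsequence, $\beta_k\to0$ implies $\nabla\hat f_{N_{max}}(x_k)\to0$, and $p_k^T\nabla\hat f_{N_k}(x_k)\to0$ implies $\nabla\hat f_{N_k}(x_k)\to0$.*

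**Theorem 5.1.** *Let A1, A2 and A6 hold, and let $dm_k(\alpha)=\alpha^2\beta_k$. Then some accumulation point of $\{x_k\}$ is stationary for $\hat f_{N_{max}}$. Under the rule (6) with $\eta_{max}<1$, all of them are.*

**Proof.** Under (5), the sequences $\tilde C_k$ and $\varphi(x_k)$ have the same upper limit, which is finite by A1 and (9). Along a subsequence on which $\varphi(x_{k+1})$ tends to this limit, (3) forces $dm_k\to0$.

Under (6), condition (3) gives $\tilde C_{k+1}\le\tilde C_k+\varepsilon_k-\eta\,dm_k/Q_{k+1}$ for $k\ge q$, so $\sum_kdm_k/Q_{k+1}<\infty$. Since $Q_{k+1}\le k+2$, again $\liminf_kdm_k=0$. If $\eta_{max}<1$, then (7) gives $dm_k\to0$. For both rules Lemma 3.1 shows that $\varphi=\hat f_{N_{max}}$.

Take a subsequence on which $dm_k\to0$ and $(x_k,p_k,\alpha_k)\to(\bar x,\bar p,a)$. If the whole sequence $dm_k$ tends to zero, $\bar x$ can be any prescribed accumulation point. If $a>0$, then $\beta_k\to0$ on the subsequence, and A6 gives $\nabla\varphi(\bar x)=0$. If $a=0$, then for large $k$ in the subsequence the step $s_k=\alpha_k/\beta$ was rejected, so

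$$\frac{\varphi(x_k+s_kp_k)-\varphi(x_k)}{s_k}>-\eta s_k\beta_k.$$

The mean value theorem gives $\bar p^T\nabla\varphi(\bar x)\ge0$ in the limit. By A6 this product is zero, and hence $\nabla\varphi(\bar x)=0$. ■

## 6 Conclusions

Under A1–A5, the R-linear convergence theorem of [11] follows from three steps: the sample size settles, each new gap is at most a fixed fraction of the relaxed reference gap, and a geometric bound propagates by induction. The argument covers every $\eta\in(0,1)$, every window length $M$ and every $\eta_{max}<1$. Convergence of the iterates and attainment of the full sample are consequences of the rate estimate, so neither has to be established beforehand.
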